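# Binary Search or Exhaustive Search: Single-Weight Counterfactual Explanations for Norm and Homogeneous Welfare Objectives

Claude

*Autonomous unpublished manuscript*

## Abstract

Korikov, Shleyfman and Beck showed that when a decision minimizes a weighted sum of integer variables, an individual's nearest counterfactual explanation can be found by binary search on that individual's weight. We determine how far this extends among monotone, positively homogeneous objectives of three or more weighted variables that are convex and minimized, or concave and maximized. Suppose that some explanation is known at distance $R$ from the original weight. If the objective is a weighted power mean, $\lceil\log_2R\rceil$ solver calls suffice. For every other objective in the class, exhaustive search is optimal in the worst case over individuals and finite feasible sets. Exactly $2(R-1)$ deterministic calls are needed, and $\Omega(R)$ randomized calls, even if each call returns an optimal solution for an arbitrary objective under arbitrary added constraints. For each rational piecewise-linear objective in the class other than a weighted sum, maximum or minimum, the problem on integer programs is $\Sigma_2^p$-complete, although only one weight may change.

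## 1 Introduction

A person affected by an automated decision may want to know what would have had to be different for it to go another way. Motivated by the General Data Protection Regulation, Korikov, Shleyfman and Beck [2021] answer this question for optimization models by reporting the smallest change to the person's own weight that makes the requested outcome optimal. For weighted sums they prove that the successful weights form a ray, whose endpoint is found by binary search. Models that allocate care or services, however, often replace the sum by an objective that attends to the worst-off, such as Gini welfare or conditional value at risk [Chen and Hooker, 2023].

For example, suppose a clinic minimizes the sum of acuity-weighted waiting times plus the largest of them. Three patients have acuities $(5,4,4)$, and two schedules are feasible. The first patient is booked for day 10 and asks, "Why not by day 9?" The costs depend on her acuity as follows.

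| Acuity of patient 1 | 4 | 5 | 6 | 7 | 8 |
|---|---|---|---|---|---|
| Schedule $(9,9,9)$ | **144** | 162 | 180 | 198 | **216** |
| Schedule $(10,13,1)$ | 148 | **158** | **176** | **196** | **216** |

An upward binary search reports acuity 8. The nearest explanation is that she would have been seen sooner had she been *less* ill.

In this paper, we show that this failure is general and as severe as it can be. We consider all monotone norms, and all monotone homogeneous concave welfare functions, of at least three weighted variables. Binary search works for the power means. For each of the remaining objectives, a suitable feasible set makes the successful weights of some individual an arbitrary prescribed subset of an interval. This gives the exact worst-case number of deterministic solver calls for nearest and approximately nearest explanations, and $\Sigma_2^p$-completeness in the rational piecewise-linear case. We do not assume that the objective is symmetric, smooth or strictly increasing.

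Section 2 gives background and Section 3 defines the problem. Sections 4 and 5 treat the two sides of the dichotomy. The remaining sections cover limitations and earlier work.

## 2 Background

### 2.1 Nearest Counterfactual Explanations

In the setting of Korikov *et al.* [2021], individual $i$ has a decision variable $x_i$ and a weight $c_i$, and the *forward problem* minimizes $c\cdot x$ over a feasible set $X$. Individual $j$ asks why the decision violates a constraint $\psi$ of the form $x_j\le m_0$ or $x_j\ge m_0$. The points of $X$ that satisfy $\psi$ are *foils*. The Nearest Counterfactual Explanation (NCE) problem seeks the weight closest to $c_j$ at which some foil is optimal. Their Theorem 2 and Proposition 1 show that, given one such weight $c_j^0$, logarithmically many forward problems in $|c_j^0-c_j|$ suffice.

### 2.2 Cost and Welfare Functions

**Definition 2.1** (Objective). *An objective is a function $F:\mathbb R^n_{>0}\to\mathbb R_{>0}$, with $n\ge3$, that is non-decreasing in every coordinate, depends on every coordinate, satisfies $F(sz)=sF(z)$ for $s>0$, and is either convex and minimized (a cost function) or concave and maximized (a welfare function).*

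We put $\kappa=1$ for cost functions and $\kappa=-1$ for welfare functions, so that $\kappa F$ is always convex and minimized. The cost functions are the monotone norms, such as the sum of the $k$ largest entries. Welfare functions include generalized Gini welfare, Nash welfare and the sum of the $k$ smallest entries.

A probability vector $\theta$ is a *share vector* at $z$ if

$$\kappa F(y)\ \ge\ \kappa F(z)\sum_i\theta_i\,\frac{y_i}{z_i}\qquad\text{for all }y\in\mathbb R^n_{>0}.\tag{1}$$

Equivalently, $\theta_i=g_iz_i/F(z)$, where $\kappa g$ is a subgradient of $\kappa F$ at $z$. For a sum, $\theta_i$ is the fraction of the total contributed by individual $i$.

We use the following standard facts [Rockafellar, 1970, §§23–25].

- The share vectors at $z$ form a non-empty compact convex set, which is upper semicontinuous in $z$ and unchanged when $z$ is scaled.
- The least and greatest values of $\theta_j$ on this set are the two one-sided derivatives of $\log F$ with respect to $\log z_j$.
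- $F$ is differentiable wherever the share vector is unique.

## 3 Problem Definition

Fix an objective $F$. Let $X$ be a finite set of positive integer vectors, let $c$ be a vector of positive integer weights, and let $\psi$ be $x_j\le m_0$ or $x_j\ge m_0$. A positive integer $\lambda$ is *valid* if some foil is optimal for

$$\min_{x\in X}\ \kappa F(c_1x_1,\dots,c_{j-1}x_{j-1},\ \lambda x_j,\ c_{j+1}x_{j+1},\dots,c_nx_n).\tag{2}$$

The problem $\mathrm{NCE}_F$ is to find a valid $\lambda$ that minimizes $|\lambda-c_j|$. For $\alpha\ge1$, an *$\alpha$-approximate* explanation is a valid weight whose distance from $c_j$ is at most $\alpha$ times this minimum.

An algorithm knows $F$, $c$, $\psi$ and a box containing $X$, and it learns about $X$ through a solver. In a *call*, it specifies a linear order on a subset of the integer points of the box. The solver returns the first point of $X$ in that order, or reports that there is none. A call can therefore use any objective, any added constraints on $x$, and any tie-breaking rule. In particular, one call tests whether $\lambda$ is valid, by solving (2) with ties broken in favor of foils. Our upper bounds use only such tests, each of which can be replaced by two ordinary forward solves.

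### 3.1 Restrictions

We keep the restrictions of Korikov *et al.* [2021]. All our hard instances satisfy them.

1. Only $c_j$ may change, and $\psi$ involves only $x_j$.
2. The original weight $c_j$ is not valid.
3. The set $X$ does not depend on the weights.
4. A foil exists. As in their Proposition 1, a valid weight $c_j^0$ is given, and we write $R=|c_j^0-c_j|$.

## 4 Power Means of Weighted Integer Variables

We begin with the objectives to which binary search extends.

**Definition 4.1** (Power Mean). *An objective is a (weighted) power mean if, for some positive constants $w_0,w_1,\dots,w_n$, it has one of the forms*

$$\Big(\sum_i w_iz_i^p\Big)^{1/p}\ \ (p\ne0),\qquad w_0\prod_i z_i^{w_i},\qquad\max_i w_iz_i,\qquad\min_i w_iz_i.$$

**Theorem 1.** *If $F$ is a power mean, the set of valid weights is upward closed or downward closed, and $\mathrm{NCE}_F$ can be solved with $\lceil\log_2R\rceil$ calls.*

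*Proof.* For a foil $x$ and a non-foil $x'$, let $\Lambda(x,x')$ be the set of weights at which $x$ is at least as good as $x'$. The set of valid weights is $\bigcup_x\bigcap_{x'}\Lambda(x,x')$. It therefore suffices to show that all the sets $\Lambda(x,x')$ are closed in the same direction. Note that $x_j-x'_j$ has the same sign for all pairs.

For the first form, the difference between the two values of $F^p$ is affine in $\lambda^p$. Its slope $w_j(x_j^p-(x'_j)^p)$ has the same sign for all pairs. For the second form, the comparison does not depend on $\lambda$.

For the maximum, the comparison reads $\max(\lambda w_jx_j,A)\le\max(\lambda w_jx'_j,A')$, with $A$ and $A'$ independent of $\lambda$. If $x_j<x'_j$, this is equivalent to $A\le\max(\lambda w_jx'_j,A')$, which is upward closed. If $x_j>x'_j$, it is equivalent to $\max(\lambda w_jx_j,A)\le A'$, which is downward closed. Taking reciprocals reduces the minimum to the maximum.

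Since $c_j$ is invalid and $c_j^0$ is valid, binary search between them finds the nearest valid weight. $\square$

## 5 Other Objectives of Weighted Integer Variables

We now show that, for any other objective, the validity of one weight need not reveal anything about the validity of its neighbors.

### 5.1 Theoretical Results

**Theorem 2.** *Let $F$ be an objective that is not a power mean. There are an individual $j$ and a constant $C$ such that the following holds for every integer $R\ge1$ and either direction of $\psi$. There are integers $L$ and $m_0$ with $R<L\le CR$, and positive integer vectors $a_k,b_k$ for $-R\le k\le R$ with entries at most $CR^2$, such that:*

1. *Every $a_k$ satisfies $\psi$, and no $b_k$ does.*
2. *If individual $j$ has weight $L+k$ and all others have weight $L$, then $b_k$ is the unique best of these vectors and $a_k$ is the unique second best.*

If $F$ is symmetric, any individual can serve as $j$. For $T\subseteq\{-R,\dots,R\}$, put

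$$X_T=\{a_k:|k|\le R\}\ \cup\ \{b_k:|k|\le R,\ k\notin T\}.\tag{3}$$

With $c=(L,\dots,L)$ and $|k|\le R$, the weight $L+k$ is then valid for $X_T$ if and only if $k\in T$.

Intuitively, an individual's share measures how quickly the value of a solution responds to her weight. Suppose two equally good solutions give her the same share but different outcomes. Then a foil and a non-foil respond alike, and they can be made to alternate as the optimum. The next definition describes this situation.

**Definition 5.1** (Ambiguity). *$F$ is ambiguous at $j$ if there are an interval $I\subset(0,1)$ of positive length, a compact set $Z\subseteq\{z:F(z)=1\}$, and numbers $0<\mu_1<\mu_2$ with the following property. Every $q\in I$ occurs as $\theta_j$ in a share vector at some $z\in Z$ with $z_j\le\mu_1$, and also in a share vector at some $z'\in Z$ with $z'_j\ge\mu_2$.*

**Lemma 1.** *An objective that is not ambiguous at any $j$ is a power mean.*

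*Proof.* To treat costs and welfare together, substitute $z_i=\exp(\kappa t_i)$ and define

$$\Phi(t)=\kappa\log F(z),\qquad v_j(t)=t_j-\Phi(t).$$

Then $\Phi$ is non-decreasing and locally Lipschitz, and $\Phi(t+s\mathbf 1)=\Phi(t)+s$. Its one-sided derivatives in coordinate $j$ are the extreme values of $\theta_j$. Also $z_j/F(z)=\exp(\kappa v_j(t))$. Inequalities, maxima and minima of vectors are taken coordinatewise.

*Step 1: $v_j$ determines $\theta_j$, with countably many exceptions.* Let $I_j(u)$ be the set of values of $\theta_j$ at points with $v_j=u$. Call $u$ *exceptional* for $j$ if $I_j(u)$ has more than one element.

Take two points $t,t'$ with $v_j=u$, translated along $\mathbf 1$ so that $\Phi(t)=\Phi(t')=0$ and $t_j=t'_j=u$. On the two-segment path from $t$ to $t'$ through $\max(t,t')$, we have $\Phi\ge0$ and hence $v_j\le u$. On the path through $\min(t,t')$, we have $v_j\ge u$. An upper semicontinuous map with non-empty compact convex values has a connected graph over a path. So along each of the two paths, $\theta_j$ takes every value between its values at $t$ and at $t'$.

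Suppose that $u<u'$ and that the convex hulls of $I_j(u)$ and $I_j(u')$ overlap in an interval of positive length. Then a path of the first kind for $u$ and a path of the second kind for $u'$, rescaled to $F=1$, form a set $Z$ as in Definition 5.1. Hence these hulls have pairwise disjoint interiors, and only countably many values are exceptional. For any other value $u$ of $v_j$, write $I_j(u)=\{\pi_j(u)\}$.

*Step 2: zero shares.* Let $\tau_j=\sup\{u:0\in I_j(u)\}$, with $\sup\emptyset=-\infty$. We claim that every share vector at $t$ satisfies

$$v_j(t)>\tau_j\ \Rightarrow\ \theta_j>0,\qquad\qquad v_j(t)<\tau_j\ \Rightarrow\ \theta_j=0.\tag{4}$$

The first implication holds by definition. For the second, consider any point where some share vector has $\theta_j=0$. By (1) and monotonicity, lowering $t_j$ leaves $\Phi$ unchanged, and $\theta$ remains a share vector. Thus $0\in I_j(u)$ for all $u<\tau_j$.

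Now suppose that $v_j(t)<\tau_j$ and $\theta_j>0$ at $t$, and raise $t_j$ slightly. By convexity of $\kappa F$, the share of $j$ stays positive, so all the values taken by $v_j$ are exceptional. As $v_j$ is continuous, it stays constant, which means that $\theta_j=1$ along the way. Inequality (1) at such a point gives $v_j(t')\le v_j(t)$ for every $t'$. This contradicts $v_j(t)<\tau_j$ and proves (4).

Since $F$ depends on every coordinate, (4) implies $\tau_j<\infty$. Define

$$P=\{t:v(t)>\tau\},\qquad Q=\{t\in P:\Phi(t)=0\}.$$

*Step 3: the case $P=\emptyset$.* If $t>\tau$ and $\Phi(t)\le0$, then $t\in P$. So in this case $\Phi\ge0$ on $\{t\ge\tau\}$, by continuity.

Take any $t$ with $\Phi(t)=0$ and let $t'=\max(t,\tau)$. Raising one coordinate at a time, (4) gives $\Phi(t')=0$. If $t'_j>\tau_j$ for some $j$, then by (4) lowering $t'_j$ slightly makes $\Phi$ negative within $\{t\ge\tau\}$, which is impossible. So $t'=\tau$.

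Thus $\tau$ is finite, $\Phi(\tau)=0$, and $v(t)\le\tau$ everywhere. The last statement says that $\Phi(t)\ge\max_j(t_j-\tau_j)$, and monotonicity gives the reverse inequality. Hence $F$ is a weighted maximum if $\kappa=1$ and a weighted minimum if $\kappa=-1$.

*Step 4: if $P\neq\emptyset$, then $F$ agrees with a power mean on $P$.* The set $P$ is open. It is connected, because in the variables $z$ it is the convex set defined by $\kappa z_j>\kappa\exp(\kappa\tau_j)F(z)$ for all $j$ with finite $\tau_j$.

All shares on $P$ lie in $(0,1)$, so $v_j$ is locally strictly increasing in $t_j$. This has three consequences.

- The set $U_j=v_j(P)$ is an open interval.
- At almost every $t\in P$, no $v_j(t)$ is exceptional.
- By upper semicontinuity, $\pi_j$ is continuous on the non-exceptional part of $U_j$.

Let $E_j$ be an indefinite integral of $\pi_j$ on $U_j$. It is Lipschitz and strictly increasing, and $E_j'=\pi_j$ at non-exceptional values. At almost every $t\in P$,

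$$\frac{\partial}{\partial t_k}\sum_jE_j(v_j(t))=\theta_k-\Big(\sum_j\theta_j\Big)\theta_k=0.$$

This locally Lipschitz sum is therefore constant on $P$, and we normalize it to be zero. The map $t\mapsto(E_j(t_j))_j$ is then a continuous injection of the $(n-1)$-dimensional manifold $Q$ into the hyperplane $\sum_js_j=0$. By invariance of domain, its image $\Omega$ is open in that hyperplane. With $f_j=\pi_j\circ E_j^{-1}$, we have

$$\sum_jf_j(s_j)=1\qquad\text{for almost every }s\in\Omega.\tag{5}$$

Fix $l$ and use $(s_i)_{i\ne l}$ as coordinates on $\Omega$. Since $n\ge3$, we can differentiate (5), in the sense of distributions, with respect to two different coordinates. Every term but the $l$-th vanishes, leaving $f_l''=0$. Each point of the interval $E_l(U_l)$ is the $l$-th coordinate of a point of $\Omega$, so $f_l$ is affine on that interval, off the exceptional values. By (5), all the $f_l$ have the same slope $p$.

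Thus $E_j'=pE_j+\gamma_j$ almost everywhere, for constants $\gamma_j$. It follows that $\pi_j(u)=w_j\exp(pu)$ with $w_j>0$. If $p\ne0$, then (5) and continuity give $\sum_jw_j\exp(pt_j)=1$ on $Q$. If $p=0$, then $\sum_jw_j=1$, and $\sum_jE_j(t_j)=0$ shows that $\sum_jw_jt_j$ is constant on $Q$. So on $P$ the function $\Phi$ equals

$$\Psi(t)=\frac1p\log\sum_jw_j\exp(pt_j)\qquad\text{or}\qquad\Psi(t)=\sum_jw_jt_j+\text{const},$$

respectively. These correspond to the first two forms of Definition 4.1.

*Step 5: if $P\ne\emptyset$, then $P=\mathbb R^n$.* The set $Q'=\{t>\tau:\Psi(t)=0\}$ is connected, being convex in the variables $\exp(pt_j)$, or in the $t_j$ if $p=0$. Its non-empty subset $Q$ is relatively open because $P$ is open, and relatively closed because $\Phi$ is continuous. So $Q=Q'$.

Suppose $P$ has a boundary point $t$, translated so that $\Phi(t)=\Psi(t)=0$. Then $t\ge\tau$, and $t_j=\tau_j$ for some $j$. Since $Q'\ne\emptyset$ and $\Psi$ is strictly increasing, $t_l>\tau_l$ for some $l$. Raise every coordinate other than $j$ and $l$ by a small $\varepsilon>0$, and lower $t_l$ to keep $\Psi=0$. As $n\ge3$, every coordinate but the $j$-th is strictly monotone in $\varepsilon$. We may therefore choose $\varepsilon$ so that none of these coordinates is exceptional.

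The resulting point is a limit of points of $Q'=Q$. So $\Phi=0$ there, and $\nabla\Psi$ is a share vector. It is the only one, because $n-1$ of its entries are determined, and its $j$-th entry lies in $(0,1)$. Lowering $t_j$ slightly now gives $v_j<\tau_j$, while $\theta_j$ stays positive by upper semicontinuity. This contradicts (4). Hence $P=\mathbb R^n$ and $\Phi=\Psi$. $\square$

It remains to turn ambiguity into feasible sets. We choose solutions whose values, as functions of the weight, touch a common parabola, with one foil and one non-foil touching it at each candidate weight.

*Proof of Theorem 2.* By Lemma 1, $F$ is ambiguous at some $j$, with data $I,Z,\mu_1,\mu_2$. Put $\mu=(\mu_1+\mu_2)/2$ and $\varepsilon=(\mu_2-\mu_1)/4$. Pick a rational $q_0$ in the interior of $I$, and let

$$V(s)=1+q_0(s-1)-\kappa(s-1)^2,\qquad q(s)=\frac{sV'(s)}{V(s)}.$$

Since $V(1)=1$ and $q(1)=q_0$, there is a rational $\delta\in(0,\tfrac12)$ such that every $s\in J=[1-\delta,1+\delta]$ satisfies

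$$q(s)\in I,\qquad\mu_1V(s)/s\le\mu-\varepsilon,\qquad\mu_2V(s)/s\ge\mu+\varepsilon.$$

For $s\in J$, take $z\in Z$ with a share vector in which $\theta_j=q(s)$. Define $y$ by

$$y_j=V(s)z_j/s,\qquad y_i=V(s)z_i\quad(i\ne j).$$

By ambiguity, we can choose $z$ to make $y$ *low*, meaning $y_j\le\mu-\varepsilon$. We can also choose it to make $y$ *high*, meaning $y_j\ge\mu+\varepsilon$.

Let $F_\sigma(y)$ be the value of $F$ after $y_j$ is multiplied by $\sigma$. Then $F_s(y)=V(s)$, and for all $\sigma\in J$ inequality (1) gives

$$\begin{aligned}\kappa F_\sigma(y)&\ge\kappa V(s)\Big(q(s)\frac{\sigma}{s}+1-q(s)\Big)\\&=\kappa\big(V(s)+V'(s)(\sigma-s)\big)=\kappa V(\sigma)+(\sigma-s)^2.\end{aligned}\tag{6}$$

All such $y$ lie in a fixed compact subset of $\mathbb R^n_{>0}$. So there are positive integers $h$ and $B$, independent of $R$, such that all their entries lie in $[1/h,B]$ and $F_\sigma(y)\le B$ for $\sigma\in J$. For $r>0$ we have $ry\le\lceil ry\rceil\le(r+h)y$, and hence

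$$rF_\sigma(y)\le F_\sigma(\lceil ry\rceil)\le(r+h)F_\sigma(y).\tag{7}$$

Let $L=\lceil R/\delta\rceil$ and $s_k=1+k/L\in J$. Let $K$ be the least integer greater than both $6hBL^2$ and $3hB/\varepsilon$. For each $s_k$, choose one low and one high vector. If $\psi$ is an upper bound, call the low one $y^k$ and the high one $\hat y^k$. If it is a lower bound, do the opposite. Define

$$a_k=\big\lceil(K+2\kappa h)\,y^k\big\rceil,\qquad b_k=\big\lceil K\hat y^k\big\rceil.$$

The entries are positive and $O(R^2)$. The $j$-th entry of each vector is within $3hB<K\varepsilon$ of $K$ times that of the underlying $y$. It is therefore below $K\mu$ for low vectors and above $K\mu$ for high ones. Part 1 follows, with $\psi$ equal to $x_j\le\lfloor K\mu\rfloor$ or $x_j\ge\lfloor K\mu\rfloor+1$.

At weight $L+k$, the objective value of $x$ is $L\,F_{s_k}(x)$. By (7),

$$\frac{F_{s_k}(b_k)}{V(s_k)}\in[K,\,K+h],\qquad\frac{F_{s_k}(a_k)}{V(s_k)}\in[K+2\kappa h,\,K+2\kappa h+h].$$

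For either sign of $\kappa$, this makes $b_k$ strictly better than $a_k$. If $x$ is $a_l$ or $b_l$ with $l\ne k$, then (6) and (7) give

$$\kappa F_{s_k}(x)\ \ge\ K\kappa V(s_k)+\frac K{L^2}-3hB\ >\ K\kappa V(s_k)+3hB\ \ge\ \kappa F_{s_k}(a_k).$$

This proves part 2. $\square$

### 5.2 Solving $\mathrm{NCE}_F$ Problems

One can always test the weights in order of their distance from $c_j$. Theorem 2 implies that, in the worst case, no deterministic algorithm saves even one call over this method.

**Theorem 3.** *Let $F$ be an objective that is not a power mean, let $R\ge1$ and $\alpha\ge1$, and put $m=\lceil R/\alpha\rceil-1$.*

1. *The optimal worst-case number of calls for finding an $\alpha$-approximate explanation deterministically is exactly $2m$. For $\alpha=1$ this is $2(R-1)$.*
2. *A randomized algorithm that succeeds with probability at least $2/3$ on every instance makes at least $2m/3$ calls in expectation on some instance.*

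*The lower bounds hold with equal initial weights of size $O(R)$ and variables of size $O(R^2)$.*

*Proof.* For the upper bound, test the positive weights at distances $1,\dots,m$ in order, and return the first valid one. If there is none, the minimum distance is at least $m+1\ge R/\alpha$, and we return $c_j^0$.

For the lower bounds, use the sets (3) with $c=(L,\dots,L)$ and $c_j^0=L+R$. Let $X^*=X_{\{R\}}$. For $1\le|k|\le m$, let

$$X^k=X_{\{R,k\}}=X^*\setminus\{b_k\}.$$

Every correct output on $X^*$ is at distance at least $R$ from $L$. Every correct output on $X^k$ is at distance at most $\alpha m<R$.

A call has the same answer on $X^*$ and $X^k$ unless its answer on $X^*$ is $b_k$. A correct deterministic algorithm run on $X^*$ must therefore receive each of these $2m$ distinct points $b_k$.

For a randomized algorithm, run it on $X^*$ and $X^k$ with the same random bits. Both outputs are correct, and hence different, with probability at least $1/3$. So the run on $X^*$ receives $b_k$ with probability at least $1/3$. Summing over $k$ gives part 2. $\square$

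The same argument limits an individual's ability to check an explanation. Under a power mean, two calls confirm that a reported weight is the nearest valid one. On $X^*$, every such confirmation takes $2(R-1)$ calls, even when the answer is known in advance.

Access to the model's constraints does not remove the difficulty. In the *decision version* of $\mathrm{NCE}_F$, the set $X$ is given by linear inequalities in $x$ and auxiliary variables, all integer and explicitly bounded. The question is whether a valid weight exists within a given distance $d$ of $c_j$. Numbers are written in binary.

**Theorem 4.** *Let the fixed objective $F$ be a maximum (for costs) or a minimum (for welfare) of finitely many linear forms with non-negative rational coefficients. If $F$ is a weighted sum, maximum or minimum, the decision version of $\mathrm{NCE}_F$ is in $\mathrm P^{\mathrm{NP}}$. Otherwise it is $\Sigma_2^p$-complete.*

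*Proof.* The three listed forms are the only piecewise-linear power means. For them, Theorem 1 shows that it suffices to test the least and greatest weights within distance $d$. Each test takes polynomial time with an NP oracle.

In general the problem is in $\Sigma_2^p$: guess $\lambda$ and a foil with its auxiliary variables, and check that no feasible point is better.

For hardness, we first show that $a_k$ and $b_k$ can be computed in time polynomial in $\log R$. In Definition 5.1, we may take $\mu_1$ and $\mu_2$ rational, and enlarge $Z$ to the intersection of $\{F=1\}$ with a closed rational box in $\mathbb R^n_{>0}$. A number $q$ occurs as $\theta_j$ at $z\in Z$ exactly when two of the linear forms, $g$ and $g'$ (possibly equal), satisfy

$$g\cdot z=g'\cdot z=1,\qquad g_jz_j\le q\le g'_jz_j.$$

Given these equalities, the condition $F(z)=1$ says that $\kappa\,g''\cdot z\le\kappa$ for every form $g''$. Since $q(s_k)$ is rational, each required $z$ can be found by solving a constant number of linear programs. The rest of the construction is rational arithmetic.

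Given a CNF formula $\varphi(u,u')$ with $u\in\{0,1\}^r$, it is $\Sigma_2^p$-complete to decide whether $\varphi(u,\cdot)$ is unsatisfiable for some $u$ [Stockmeyer, 1976]. Number the assignments to $u$ by $k=1,\dots,2^r$. Set $d=2^r$, $R=d+1$, and

$$T=\{R\}\cup\{k\in\{1,\dots,d\}:\varphi(k,\cdot)\text{ is unsatisfiable}\}.$$

The set $X_T$ consists of all the $a_k$, the $b_k$ with $k\le0$, and those $b_k$ with $1\le k\le d$ for which some $u'$ satisfies $\varphi(k,u')$. Membership in $X_T$ is thus verified by a polynomial-time constructible circuit, with $k$ and $u'$ as the witness. Encoding the gates by linear inequalities in binary variables gives a description of the required kind. By (3), a valid weight exists within distance $d$ exactly when some $\varphi(k,\cdot)$ is unsatisfiable. $\square$

Taking $R=\lfloor\alpha d\rfloor+1$ in this reduction shows that, for these objectives, finding an $\alpha$-approximate explanation is also $\Sigma_2^p$-hard for every fixed $\alpha$.

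## 6 Discussion and Limitations

The assumption $n\ge3$ cannot be dropped. For a monotone norm in two variables, $\log F(\exp(t),1)$ is a supremum of convex functions $\log(g_1\exp(t)+g_2)$, and so it is convex. If $x_1<x'_1$ and $x_2>x'_2$, it follows that the ratio of the costs of $x$ and $x'$ is non-increasing in the first weight. If $x_1<x'_1$ and $x_2\le x'_2$, then $x$ is always at least as good as $x'$. The valid weights for $x_1\le m_0$ thus form a ray under every such norm.

Our lower bounds are worst-case statements over feasible sets, which is the generality in which the binary search was proved correct. A particular scheduling model may have additional structure that restores monotonicity. We do not claim hardness for any specific scheduling problem.

Validity requires exact optimality, and the relative gaps between competing solutions in Theorem 2 are of order $R^{-2}$. Theorem 3 allows approximation in the distance of the explanation, but it does not cover a tolerance in the forward objective. The lower bounds do not rely on ties, since the optimum is unique at every weight within distance $R$.

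Finally, weights enter our objectives by multiplying the variables. Other weighting schemes, non-homogeneous objectives, and objectives that are neither convex nor concave lie outside the classification.

## 7 Related Work

The closest work is that of Korikov *et al.* [2021], and our Theorem 1 is a routine extension of their result. Later papers allow several weights of a linear objective to change [Korikov and Beck, 2021; 2023] or treat linear programs with mutable constraints [Kurtz *et al.*, 2026]. Engelhardt *et al.* [2025] prove $\Sigma_2^p$-completeness when the coefficients of one constraint may change. Grüne *et al.* [2026], building on work of Johannes and Orlin, prove it for partial inverse versions of many problems with linear objectives. These reductions use a growing number of mutable parameters, whereas Theorem 4 uses one objective weight. We are not aware of an earlier classification of objectives by the cost of explaining their decisions.

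The pairwise comparison in Theorem 1 is a single-crossing argument, as in Milgrom and Shannon [1994]. Monotonicity in one's own weight is also the condition for truthfulness with single-parameter agents [Archer and Tardos, 2001]. Epstein *et al.* [2012] give monotone approximation schemes for machine scheduling that cover the maximum, the minimum and the $\ell_p$ norms.

Power means have classical characterizations through separability and homogeneity, both as norms [Bohnenblust, 1940] and as welfare functions [Moulin, 1988]. Lemma 1 belongs to this tradition, and equation (5) is a Pexider equation [Aczél, 1966]. The additional point needed here is that every other objective has an interval of ambiguous shares, from which a tight lower bound can be built. Encoding independent bits by objects in convex position is a familiar device, used for example by Braverman *et al.* [2019]. The adversary in Theorem 3 is the usual one for unordered search.

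## 8 Conclusion

Among monotone norms and monotone homogeneous concave welfare functions of three or more weighted variables, the logarithmic bound for single-weight counterfactual explanations holds exactly for the power means. For every other such objective, the worst case requires as many deterministic solver calls as testing every candidate weight. Adding a fairness term to a weighted sum, such as the largest weighted waiting time, can therefore raise the cost of an explanation from $\lceil\log_2R\rceil$ calls to $2(R-1)$.
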